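\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\udfsection}[1]{\smallskip\noindent\textbf{#1}\, }

\title{GHC: One Bit per Neuron Removes Neighbor Explosion\\ in Deep ReLU GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The receptive field of a graph neural network (GNN) can grow exponentially with its depth. Historical embeddings avoid this growth during training, but the resulting gradients are biased, and their convergence proofs assume smooth layers, which excludes ReLU. We show that for ReLU GNNs it suffices to store \emph{signs}. Our method, \textbf{G}ate \textbf{H}istory \textbf{C}ompensation (GHC), keeps $d+1$ bits per node and layer at width $d$, and returns an \emph{exactly unbiased} gradient from this stale history. On every graph, after a small random perturbation of the shared bias vectors, its expected cost and variance are polynomial in the depth, the width, the inverse perturbation size, the gain of the network along paths, and the logarithm of the graph size. When the perturbation is independent across nodes and the graph is large, GHC finds an $\varepsilon$-stationary point of the ReLU loss with $\widetilde{\mathcal O}(\varepsilon^{-1})$ passes over the graph, against the $\mathcal O(\varepsilon^{-2})$ bound of full-batch gradient descent. We also prove that neither the history nor the perturbation can be dropped. Without either one, every algorithm must read $2^{L-1}$ nodes of some $L$-layer network of polynomial width and gain to estimate the gradient to constant accuracy.
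\end{abstract}

\section{Introduction}

A graph neural network (GNN) computes the embedding of a node from the embeddings of its neighbors in the previous layer. With $L$ layers, the loss at one node depends on its whole $L$-hop neighborhood. This \emph{neighbor explosion} makes the gradient of even a single labeled node expensive.

Sampling neighbors \cite{sage} or subgraphs \cite{cluster,saint} reduces the cost. It also biases the gradient, because an unbiased estimate of a message does not stay unbiased after a nonlinearity \cite{chenluss,cong}. Historical methods \cite{vrgcn,gas} reduce the bias by reusing embeddings from earlier iterations. Shi, Liang and Wang \cite{lmc} observed that backward passes lose messages too. They defined an unbiased but unscalable method, backward SGD, and approximated it by Local Message Compensation (LMC), which stores histories for both passes. They gave an $\mathcal O(\varepsilon^{-6})$ bound on the number of iterations needed to reach an $\varepsilon$-stationary point.

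This leaves open whether the ideal itself is attainable: an unbiased gradient at a cost polynomial in the depth. The bias of LMC vanishes only with its learning rate, and the admissible learning rate in its analysis is exponentially small in $L$. Moreover, the analysis assumes Lipschitz gradients, whereas most GNNs in use have ReLU activations. For these, an arbitrarily small error in a stored embedding can flip a gate and change a backward message by a constant.

In this paper, we attain the ideal for ReLU GNNs in the sense of smoothed analysis \cite{st}. Once its gates are known, a ReLU network is linear, so one random walk estimates both of its passes without bias. \textbf{G}ate \textbf{H}istory \textbf{C}ompensation (GHC) therefore stores the gates, and flags the nodes at which some gate is close to flipping. The walk passes through unflagged nodes and branches at flagged ones. Branching is expensive, but we show that flags are too rare along a path for the expense to compound. We obtain four results.
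\begin{enumerate}
\item The gradient of GHC is exactly unbiased (Theorem~\ref{thm:unbiased}).
\item On every graph with $n$ nodes, for randomly perturbed biases, its cost and variance depend polynomially on the depth and on $\log n$ (Theorem~\ref{thm:cost}). The bounds involve the gain of the gated network along paths. This gain is polynomial at a wide He initialization, where the product of the weight norms is exponential.
\item On large graphs with node-wise perturbations, GHC reaches an $\varepsilon$-stationary point with $\widetilde{\mathcal O}(\varepsilon^{-1})$ passes (Theorem~\ref{thm:convergence}).
\item Without history the cost is exponential in $L$, even with perturbations. Without perturbations it is exponential too, even with full-precision histories of arbitrarily small staleness (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related Work}

\udfsection{Historical Values.} VR-GCN \cite{vrgcn} uses historical embeddings as control variates, and Cong et al.\ \cite{cong} add historical gradients and periodic snapshots. GAS \cite{gas} and LMC \cite{lmc,lmcj} use histories at the boundary of a sampled subgraph. The convergence results in this line assume smooth layers, and the gradients are biased at positive staleness. TOP \cite{top} needs no history and has an $\mathcal O(\varepsilon^{-4})$ rate, assuming smoothness and an exact relation between in-batch and out-of-batch embeddings.

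\udfsection{Nested Monte Carlo Methods.} A sampled GNN is a repeatedly nested expectation. Randomized telescoping sums remove the bias of a nonlinearity \cite{rg,bg}. They can be applied recursively \cite{read,mcco}, at the price of a multiplicative loss at each level. Adaptive inner sample sizes are a known way to estimate an indicator of a mean \cite{bdm,gh}. Our two compensations are versions of these tools. What is new is their confinement to flagged nodes, which removes the exponential dependence on depth.

\udfsection{Paths and Gates.} The expansion of a ReLU GNN over random walks appears in \cite{jk}, and the sampling of paths in a linearized computation graph appears in \cite{rad}. One-bit gates are used to save memory between an exact forward pass and its backward pass \cite{gist}. These works do not reuse gates after the weights change. Bounded bias densities are used to count linear regions in \cite{hr}. Our lower bound implements recursive secret sharing on a tree \cite{shamir,mp} in a ReLU GNN.

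\section{Preliminaries}

\subsection{Notations}

The graph has nodes $[n]=\{1,\dots,n\}$ and features $x_i\in\R^d$. It may be directed and may have self-loops. Let $P$ be a row-stochastic matrix supported on its edges, and let $\pi$ be a probability vector on the labeled nodes. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

A \emph{random path} $\gamma=(i_L,\dots,i_0)$ starts at $i_L\sim\pi$ and moves by $i_{l-1}\sim P_{i_l,\cdot}$. A \emph{path} is any outcome of positive probability. Let $\pi^l$ be the law of $i_l$. Only node--layer pairs $(i,l)$ with $\pi_i^l>0$ affect the loss, and all statements below refer to such pairs.

\subsection{Graph Neural Networks}

We consider $L\ge2$ layers of the form
\begin{equation}\label{eq:gnn}
h_i^0=x_i,\qquad z_i^l=\sum_jP_{ij}W_{ij}^lh_j^{l-1}+b^l+\omega_i^l,\qquad h_i^l=\relu(z_i^l),
\end{equation}
with loss $\loss(\theta)=\sum_i\pi_i\ell_i(z_i^L)$. The parameters are $\theta=(w,b^1,\dots,b^L)\in\R^p$, and each $W_{ij}^l\in\R^{d\times d}$ is an affine function of $w$. Mean aggregation has $W_{ij}^l=W^l$. Symmetric normalization multiplies $W^l$ by a scalar that depends on the edge, and GraphSAGE-mean uses a second matrix on self-loops. The \emph{offsets} $\omega_i^l\in\R^d$ are fixed inputs. They are zero in an ordinary GNN.

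For $1\le l<L$, the \emph{gates} and the \emph{margin} of $(i,l)$ are
\[
D_i^l=\operatorname{diag}\big(\ind\{z_{i,a}^l>0\}\big)_{a\in[d]},\qquad \mu_i^l=\min_{a\in[d]}|z_{i,a}^l|.
\]
We set $\mu_i^L=\infty$. Along a path we write $W_\gamma^l=W^l_{i_li_{l-1}}$, $D_\gamma^l=D_{i_l}^l$, and similarly $h_\gamma^l$ and $\mu_\gamma^l$.

Cost is measured in \emph{edge evaluations}, that is, products of some $W_{ij}^l$ with a vector. A full forward pass costs $Q=L\cdot\operatorname{nnz}(P)$.

\section{Message Passing along Paths}

\subsection{Backward Passes and Path Formulation}

As in \cite{lmc}, backpropagation is message passing on auxiliary variables:
\[
V_i^L=\pi_i\nabla\ell_i(z_i^L),\qquad V_j^l=D_j^l\sum_iP_{ij}(W_{ij}^{l+1})^\top V_i^{l+1}.
\]
For fixed vectors $v$ and $h$, let $\Gamma_{ij}^l(v,h)=\nabla_\theta\langle v,W_{ij}^lh+b^l\rangle$. This map is linear in $v$, affine in $h$, and independent of $\theta$. Backpropagation returns
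\[
g(\theta)=\sum_{l,i,j}P_{ij}\Gamma_{ij}^l(V_i^l,h_j^{l-1}).
\]
This equals $\nabla\loss(\theta)$ whenever no margin vanishes. Since $z_{i,a}^l$ has slope one in $b_a^l$, that is the case for almost every $\theta$.

Unrolling the recursion for $V$ gives $g(\theta)=\E_\gamma[g_\gamma(\theta)]$, where
\begin{equation}\label{eq:path}
g_\gamma=\sum_{l=1}^L\Gamma_\gamma^l\big(B_\gamma^lu_\gamma,\,h_\gamma^{l-1}\big),\qquad
u_\gamma=\nabla\ell_{i_L}(z_{i_L}^L),\qquad
B_\gamma^l=\big(W_\gamma^LD_\gamma^{L-1}\cdots W_\gamma^{l+1}D_\gamma^l\big)^\top,
\end{equation}
with $B_\gamma^L=I$ and $\Gamma_\gamma^l=\Gamma^l_{i_li_{l-1}}$.

\subsection{Path SGD}

Equation~\eqref{eq:path} suggests sampling one path and stepping along $-g_\gamma$. This needs no stored auxiliary variables. However, $u_\gamma$, $h_\gamma^{l-1}$ and $B_\gamma=(B_\gamma^l)_{l\in[L]}$ still depend on exponentially large neighborhoods. Each summand of $g_\gamma$ is affine in each of these three quantities. It therefore suffices to estimate them independently and without bias.

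\section{Gate History Compensation}\label{sec:method}

GHC takes an integer $M\ge1$, an integer bound $K\ge2$ on the network, and a perturbation scale $\sigma\in(0,1]$. Section~\ref{sec:theory} specifies the last two. Set
\[
N=4^M,\quad J=12MK^2,\quad \lambda=3MJ,\quad s=\frac{\sigma}{12dL\lambda^3},\quad \nu=2(L+1)^2K^4,\quad \rho_k=2^{1-k}\sqrt\nu .
\]
Let $m$ be the least positive integer with $\lambda^{2m}\ge N$. Let $R$ be the least odd integer with $R\ge8\ln(LdMN^2)$.

The procedures below occasionally make an \emph{exact request}, which obtains exact values by a full forward pass. Every call uses fresh randomness.

\udfsection{The History.} Given stale pre-activations $\bar z_i^l$ for $l<L$, we store their gates $\bar D_i^l$. We also \emph{flag} $(i,l)$ if $\min_a|\bar z_{i,a}^l|\le s$. This takes $d+1$ bits, and the values $\bar z_i^l$ are then discarded. The history is \emph{valid} at $\theta$ if
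\[
\bar D_i^l=D_i^l\ \text{ at unflagged pairs},\qquad \mu_i^l\le2s\ \text{ at flagged pairs}.
\]
It is valid whenever $\|\bar z_i^l-z_i^l\|_\infty\le s$ for all pairs, even if different entries were written at different times.

\udfsection{Compensation in Forward Passes.} Let $\mathcal X$ be a sampler whose mean is a pre-activation $z$. For $k<M$, let $Y_k$ denote an average of $4^k$ outputs of $\mathcal X$. Let $Y_M=z$, obtained by an exact request. The procedure $\textsc{Debias}(f,\mathcal X)$ averages $J$ independent copies of
\begin{equation}\label{eq:debias}
f(Y_0)+\sum_{k=1}^M4^k\xi_k\big(f(Y_k)-f(Y'_{k-1})\big),\qquad \xi_k\sim\operatorname{Bernoulli}(4^{-k}).
\end{equation}
Here $Y'_k$ is distributed as $Y_k$, all variables are independent, and a summand is computed only if $\xi_k=1$.

The procedure $\textsc{Sample}(i,l,m')$ estimates $z_i^l$ with a nesting budget $m'\ge1$. It draws $j\sim P_{i,\cdot}$ and returns $W_{ij}^l\hat h+b^l+\omega_i^l$, where
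\[
\hat h=\begin{cases}
x_j,& l=1,\\
\bar D_j^{l-1}\,\textsc{Sample}(j,l-1,m'),&(j,l-1)\text{ unflagged},\\
\textsc{Debias}\big(\relu,\textsc{Sample}(j,l-1,m'-1)\big),&(j,l-1)\text{ flagged and }m'>1,\\
h_j^{l-1}\text{ by an exact request},&(j,l-1)\text{ flagged and }m'=1.
\end{cases}
\]

\udfsection{Compensation in Backward Passes.} The procedure $\textsc{Gates}(\gamma)$ estimates $B_\gamma$. For such tuples, $\|\cdot\|$ is the largest operator norm. The procedure accepts the stored gates at unflagged layers of $\gamma$ and calls the flagged layers \emph{open}. For $k=0,\dots,M-1$, it does the following.
\begin{enumerate}
\item For each open layer $l$, form $R$ averages of $4^k$ outputs of $\textsc{Sample}(i_l,l,m)$, and let $Y$ be their coordinate-wise median. If $\min_a|Y_a|>\rho_k$, accept the gates of $Y$ and close the layer.
\item If no layer is open, form the tuple $B'$ from the accepted gates, and replace it by $0$ if $\|B'\|>K$. With probability $1/N$, make an exact request and return $2^k(B'+N(B_\gamma-B'))$. Otherwise return $2^kB'$.
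\item If a layer is still open, return $0$ with probability $1/2$, and otherwise continue.
\end{enumerate}
If the loop ends without returning, it makes an exact request and returns $2^MB_\gamma$.

\udfsection{The Gradient.} Draw a random path $\gamma$. Independently compute $\hat B=\textsc{Gates}(\gamma)$ and
\[
\hat u=\textsc{Debias}\big(\nabla\ell_{i_L},\textsc{Sample}(i_L,L,m)\big),\qquad
\hat h^l=\textsc{Debias}\big(\relu,\textsc{Sample}(i_l,l,m)\big)\quad(1\le l<L).
\]
With $\hat h^0=x_{i_0}$, the GHC gradient is
\begin{equation}\label{eq:ghc}
\hat g=\sum_{l=1}^L\Gamma_\gamma^l\big(\hat B^l\hat u,\,\hat h^{l-1}\big).
\end{equation}
Its \emph{local version} $\tilde g$ returns $0$ as soon as an exact request would be made, and otherwise equals $\hat g$. Algorithm~\ref{alg:ghc} uses the local version, so that it makes full passes only to refresh the history. There $\Pi_\Theta$ is the projection onto a convex set $\Theta$.

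\begin{algorithm}[h]
\caption{Training with Gate History Compensation}\label{alg:ghc}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta^1\in\Theta$, learning rate $\eta$, batch size $S$, number of iterations $T$.
\For{$t=1,\dots,T$}
\If{$t=1$ or $\|\theta^t-\bar\theta\|>s/(2LK^3)$}
\State Set $\bar\theta=\theta^t$ and rewrite the history by a full forward pass
\EndIf
\State Let $\tilde g^t$ be the average of $S$ independent copies of $\tilde g$ at $\theta^t$
\State $\theta^{t+1}=\Pi_\Theta(\theta^t-\eta\tilde g^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We first show that the GHC gradient is unbiased. We then bound its cost and variance, and finally prove convergence. The proofs are in Appendix~\ref{app:proofs}. Throughout, $\poly$ denotes a polynomial with universal degree and coefficients.

\begin{assumption}\label{assmp}
The maps $\theta\mapsto W_{ij}^l$, $\ell_i$ and $\nabla\ell_i$ are $K$-Lipschitz.
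\end{assumption}

We call $\theta$ \emph{regular} if, along every path and for all $1\le l\le l'\le L$,
\begin{equation}\label{eq:regular}
\|h_\gamma^{l-1}\|\le K,\qquad \|b^l+\omega_{i_l}^l\|\le K,\qquad
\big\|W_\gamma^{l'}D_\gamma^{l'-1}W_\gamma^{l'-1}\cdots D_\gamma^lW_\gamma^l\big\|\le K .
\end{equation}
The last condition says that gradients do not explode along paths. Suppose that $W_{ij}^l=W^l$ with $\|W^l\|\le1+1/L$, and that features, biases and offsets have norm at most one. Then \eqref{eq:regular} holds with $K=\mathcal O(L)$. It also holds at the initialization of He et al.\ \cite{he}, by the argument used for fully connected networks in \cite{als}.

\begin{proposition}\label{prop:he}
Let $W_{ij}^l=W^l$, $\omega=0$ and $\|x_i\|\le1$. Draw all entries of $W^l$ from $\mathcal N(0,2/d)$ and all entries of $b^l$ from $\mathcal N(0,1/d)$, independently. If $d\ge c_0L^3\ln(2nd)$ for a universal constant $c_0$, then \eqref{eq:regular} holds with $K=\lceil7\sqrt d\rceil$ with probability at least $0.99$.
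\end{proposition}

\begin{theorem}\label{thm:unbiased}
If the history is valid at $\theta$, then $\E[\hat g]=g(\theta)$.
\end{theorem}

\begin{theorem}\label{thm:cost}
Suppose that Assumption~\ref{assmp} holds, and fix any graph, features and offsets. Let $M$ be the least integer with $N\ge Q$. Let $\theta$ be random, and suppose that for each $l$, given $w$ and $b^1,\dots,b^{l-1}$, every coordinate of $b^l$ has density at most $1/\sigma$. Let the history be valid at $\theta$; it may otherwise depend on $\theta$ arbitrarily. Then, counting the full passes made for exact requests,
\[
\E\Big[\big(\operatorname{cost}(\hat g)+\|\hat g\|^2\big)\,\ind\{\theta\text{ is regular}\}\Big]\le\poly(L,d,K,1/\sigma,\log n).
\]
\end{theorem}

The density condition holds if we take any parameters and add uniform noise on an interval of length $\sigma$ to each bias coordinate. It also holds in Proposition~\ref{prop:he}, with $\sigma=d^{-1/2}$. Only the $Ld$ shared biases need to be random, and the network is not modified. The degrees and the cluster structure of the graph play no role. The tolerated staleness $s$ is inverse polynomial in the same quantities.

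Training is harder to analyze, because the iterates depend on the perturbation and may be attracted to kinks. We therefore perturb each node independently and control the margins at all parameters at once. We measure stationarity by the projected gradient
\[
g_\eta(\theta)=\big(\theta-\Pi_\Theta(\theta-\eta g(\theta))\big)/\eta,
\]
which equals $g(\theta)$ when the projection is inactive. Let $n_*=1/\max_{i,l}\pi_i^l$. For mean aggregation on an undirected graph with $n_{\rm lab}$ equally weighted labels, $n_*\ge n_{\rm lab}\deg_{\min}/\deg_{\max}$, because the degree vector is invariant under $P$.

\begin{theorem}\label{thm:convergence}
Suppose that Assumption~\ref{assmp} holds, and that the coordinates of all offsets are independent with densities at most $1/\sigma$. Let $\Theta$ be a fixed compact convex set with nonempty interior in the ball of radius $K$, and suppose that almost surely all its points are regular. For $\varepsilon,\alpha\in(0,1/2)$, there is
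\[
C=\poly\big(L,d,p,K,1/\sigma,\log(1/\varepsilon),\log(1/\alpha)\big)
\]
and a choice of $M,\eta,S,T$ with the following property. If $n_*\ge C\varepsilon^{-4}$, then with probability at least $1-\alpha$ over the offsets, Algorithm~\ref{alg:ghc} satisfies
\[
\frac1T\sum_{t=1}^T\E\|g_\eta(\theta^t)\|^2\le\varepsilon^2 .
\]
It makes $T\le C\varepsilon^{-2}$ updates. In expectation it uses at most $C\varepsilon^{-1}$ full forward passes and $C\varepsilon^{-4}$ further edge evaluations.
\end{theorem}

The offsets are drawn once, and the conclusion concerns the resulting ReLU loss. The proof also shows that at interior points of $\Theta$, every Clarke subgradient of this loss is within $\varepsilon$ of $g(\theta)$. Randomness of the offsets is used only to establish the margin bounds \eqref{eq:margin}. The conclusion therefore holds for any network that is regular on $\Theta$ and satisfies those bounds, including one with $\omega=0$.

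\section{Lower Bounds}

We now show that Theorem~\ref{thm:cost} needs both the history and the perturbation.

\begin{theorem}\label{thm:lower}
For every $L\ge2$, there are a directed graph with $\log n=\mathcal O(L\log L)$, a distribution of features, a mean-aggregation network of width $\mathcal O(L^3)$, and parameters $\theta_\tau$ that are affine in $\tau\in[0,1]$, such that Assumption~\ref{assmp} and the following hold with $K=\poly(L)$. Consider any randomized adaptive algorithm that knows everything except the features and reads fewer than $2^{L-1}$ feature vectors.
\begin{enumerate}
\item[(a)] Start from $\theta_1$ and perturb each coordinate of the biases and offsets by at most $1/(20L^2)$, independently of the features. The resulting $\theta$ is regular, and the algorithm outputs a vector within $1/2$ of $g(\theta)$ with probability at most $1/(4L)$.
\item[(b)] For every $\tau\in(0,1]$, the point $\theta_\tau$ is regular and the same bound holds for $g(\theta_\tau)$. This remains true if the algorithm is given all exact pre-activations, embeddings and auxiliary variables of layers $1,\dots,L$ at $\theta_0$.
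\end{enumerate}
\end{theorem}

In part (a), take uniform noise on the biases. Given a valid history, an average of $\poly(L)$ GHC gradients then succeeds with probability $0.9$ at expected cost $\poly(L)$. Stale signs thus reduce the cost from exponential to polynomial on the same instance.

\section{Conclusion}

For ReLU GNNs with perturbed biases, a stale table of gates suffices for exactly unbiased gradients without neighbor explosion. No backward history is needed. On large graphs with node-wise perturbations, training takes $\widetilde{\mathcal O}(\varepsilon^{-1})$ passes.

These results have limits. The polynomial factors are large, and we report no experiments. The bounds are polynomial in the depth only while $K$ is. Theorem~\ref{thm:convergence} needs node-wise perturbations and $n_*\ge C\varepsilon^{-4}$, and we do not show that its number of passes is optimal.

\begin{thebibliography}{99}\small
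\bibitem{als} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{bg} J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
\bibitem{bdm} M. Broadie, Y. Du, C. Moallemi. Efficient risk estimation via nested sequential simulation. Management Science, 2011.
\bibitem{chenluss} J. Chen, R. Luss. Stochastic gradient descent with biased but consistent gradient estimators. arXiv:1807.11880.
\bibitem{vrgcn} J. Chen, J. Zhu, L. Song. Stochastic training of graph convolutional networks with variance reduction. ICML, 2018.
\bibitem{cluster} W.-L. Chiang et al. Cluster-GCN: An efficient algorithm for training deep and large graph convolutional networks. KDD, 2019.
\bibitem{cong} W. Cong, M. Ramezani, M. Mahdavi. On the importance of sampling in training GCNs: Tighter analysis and variance reduction. arXiv:2103.02696.
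\bibitem{gas} M. Fey, J. E. Lenssen, F. Weichert, J. Leskovec. GNNAutoScale: Scalable and expressive graph neural networks via historical embeddings. ICML, 2021.
\bibitem{glz} S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Mathematical Programming, 2016.
\bibitem{gh} M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. SIAM/ASA Journal on Uncertainty Quantification, 2019.
\bibitem{sage} W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. NeurIPS, 2017.
\bibitem{hr} B. Hanin, D. Rolnick. Complexity of linear regions in deep networks. ICML, 2019.
\bibitem{he} K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.
\bibitem{gist} A. Jain et al. Gist: Efficient data encoding for deep neural network training. ISCA, 2018.
\bibitem{mp} E. Mossel, Y. Peres. Information flow on trees. Annals of Applied Probability, 2003.
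\bibitem{rad} D. Oktay et al. Randomized automatic differentiation. ICLR, 2021.
\bibitem{rg} C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
\bibitem{mcco} B. \c{S}en, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
\bibitem{shamir} A. Shamir. How to share a secret. Communications of the ACM, 1979.
\bibitem{lmc} Z. Shi, X. Liang, J. Wang. LMC: Fast training of GNNs via subgraph-wise sampling with provable convergence. ICLR, 2023. arXiv:2302.00924.
\bibitem{top} Z. Shi et al. Accurate and scalable graph neural networks via message invariance. ICLR, 2025.
\bibitem{st} D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. Journal of the ACM, 2004.
\bibitem{read} Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
\bibitem{lmcj} J. Wang et al. Provably convergent subgraph-wise sampling for fast GNN training. arXiv:2303.11081.
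\bibitem{jk} K. Xu et al. Representation learning on graphs with jumping knowledge networks. ICML, 2018.
\bibitem{saint} H. Zeng et al. GraphSAINT: Graph sampling based inductive learning method. ICLR, 2020.
\end{thebibliography}

\appendix

\section{Computational Complexity}

The history of GHC occupies $n(L-1)(d+1)$ bits, where LMC stores about $2nLd$ real numbers. The graph, the features and any offsets are read-only input. A refresh or an exact request is an ordinary layer-by-layer inference pass, which temporarily holds $\mathcal O(nd)$ real numbers. GHC never makes a full backward pass. With precomputed tables for drawing from $\pi$ and from the rows of $P$, the remaining arithmetic adds a factor $\poly(L,d,p,K,M)$ to the number of edge evaluations.

\section{Detailed Proofs}\label{app:proofs}

\textbf{Notations.} The letter $C$ denotes a quantity bounded by $\poly(L,d,K,M,1/\sigma)$, which may change from line to line. The variance of a random vector is its mean squared distance from its mean. The \emph{charge} of a computation is its number of edge evaluations outside exact requests, plus $N$ for each exact request. When $N\ge Q$, the charge bounds the cost.

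Let $F_\gamma^l$ be the number of layers $1\le l'<l$ with $\mu_\gamma^{l'}\le2s$. Define
\[
\Psi_i^l=\E_\gamma\big[\lambda^{3\min(F_\gamma^l,m)}\,\big|\,i_l=i\big],\qquad
\chi(\mu)=1+\sum_{k=1}^M2^k\ind\{\mu\le4\rho_k\},\qquad
\Phi(\theta)=\sum_{l=1}^L\sum_i\pi_i^l\,\chi(\mu_i^l)\,\Psi_i^l .
\]
By the choice of $m$, we have $1\le\Psi_i^l\le\lambda^3N^{3/2}$. We will bound the charge and the variance of GHC by $C\Phi(\theta)$, and then bound $\Phi$ under each kind of perturbation.

\subsection{Proof of Theorem \ref{thm:unbiased}: unbiased gradients}

For fixed $\theta$ and a fixed history, all the estimators take finitely many values. The expectation of \eqref{eq:debias} telescopes to $f(Y_M)=f(z)$, so \textsc{Debias} is unbiased. At an unflagged pair, validity gives $\bar D_j^lz_j^l=h_j^l$. Induction on $l$ now shows that $\textsc{Sample}(i,l,m')$ has mean $z_i^l$.

For \textsc{Gates}, imagine that the medians for all layers and levels are drawn in advance. They determine the level $k_*\le M$ at which the procedure would return if Step~3 never returned $0$. Here $k_*=M$ stands for the end of the loop. Given the medians, this level is reached with probability $2^{-k_*}$. The value returned there has conditional mean $2^{k_*}B_\gamma$, whether or not the accepted gates are correct. Hence $\E[\hat B\mid\gamma]=B_\gamma$.

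Given $\gamma$, the estimates $\hat B$, $\hat u$ and $\hat h^{l-1}$ are independent. So $\E[\hat g\mid\gamma]=g_\gamma$, and \eqref{eq:path} completes the proof. \qed

\subsection{Variance and cost of the compensations}

In this subsection, Assumption~\ref{assmp} holds, $\theta$ is fixed and regular, and the history is valid.

\begin{lemma}\label{lem:debias}
Let $f$ be $\kappa$-Lipschitz, and let $\mathcal X$ have variance at most $\nu$ and expected charge $c$. Then $\textsc{Debias}(f,\mathcal X)$ has variance at most $\kappa^2\nu/(2K^2)$ and expected charge at most $\lambda(c+1)$.
\end{lemma}
\begin{proof}
The first term of \eqref{eq:debias} has variance at most $\kappa^2\nu$. The $k$-th summand has second moment at most
\[
4^k\kappa^2\,\E\|Y_k-Y'_{k-1}\|^2\le4^k\kappa^2\nu\,(4^{-k}+4^{1-k})=5\kappa^2\nu .
\]
By independence, the average of $J$ copies has variance at most $6M\kappa^2\nu/J=\kappa^2\nu/(2K^2)$.

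In expectation, one copy calls $\mathcal X$ at most $1+5M/4\le3M$ times and itself makes $1/N$ exact requests. The total expected charge is at most $J(3Mc+1)\le\lambda(c+1)$.
\end{proof}

\begin{lemma}\label{lem:sample}
For every $m'\ge1$, $\textsc{Sample}(i,l,m')$ has second moment at most $\nu$. The expected charge of $\textsc{Sample}(i,l,m)$ is at most $3\lambda L\Psi_i^l$.
\end{lemma}
\begin{proof}
Both claims are proved by induction on $l$.

Follow the walk of \textsc{Sample} below layer $l$ until it first reaches the input layer or a flagged pair. Let $h$ be the exact embedding there and $\hat h$ its estimate. The output has the form $a+A\hat h$, where $a$ and $A$ are determined by the walk. By validity, $A$ is one of the products in \eqref{eq:regular}, so $\|A\|\le K$. The vector $a$ is a sum of at most $L$ propagated bias terms, each of norm at most $K^2$. Hence $\|a+Ah\|^2\le(L+1)^2K^4=\nu/2$.

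Given the walk, $\hat h$ has mean $h$. Its variance is at most $\nu/(2K^2)$, by Lemma~\ref{lem:debias} and the induction hypothesis. The second moment of the output is therefore at most $\nu/2+K^2\cdot\nu/(2K^2)=\nu$.

Now let $c(i,l,m')$ be the expected charge, so $c(i,1,m')=1$. For $l>1$, given the neighbor $j$, the expected charge is at most
\[
\begin{cases}
1+c(j,l-1,m'),&(j,l-1)\text{ unflagged},\\
1+\lambda+\lambda\,c(j,l-1,m'-1),&(j,l-1)\text{ flagged and }m'>1,\\
1+N,&(j,l-1)\text{ flagged and }m'=1.
\end{cases}
\]
Let $F$ count the flagged pairs below layer $l$ on a random walk from $(i,l)$. Since $1+\lambda\le2\lambda$, each of the three cases preserves the bound
\[
c(i,l,m')\le\E\big[2\lambda l\,\lambda^{\min(F,m')}+N\lambda^{m'}\ind\{F\ge m'\}\big].
\]
Take $m'=m$. We have $N\lambda^m\le\lambda^{3m}$, and validity gives $F\le F_\gamma^l$. Thus $c(i,l,m)\le(2\lambda L+1)\Psi_i^l$.
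\end{proof}

\begin{lemma}\label{lem:grad}
The expected charge of $\hat g$ and $\E\|\hat g\|^2$ are both at most $C\Phi(\theta)$.
\end{lemma}
\begin{proof}
Fix $\gamma$, and draw all medians of \textsc{Gates} in advance. By Lemma~\ref{lem:sample} and Chebyshev's inequality, a coordinate of a level-$k$ average errs by more than $\rho_k$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}$. Let $\mathcal E$ be the event that this happens for some layer, level and coordinate. Then
\[
\Pr(\mathcal E)\le LdM\,e^{-R/8}\le N^{-2}.
\]
Outside $\mathcal E$, two facts hold.
\begin{itemize}
\item Every accepted gate is correct. By regularity, $B'=B_\gamma$ in Step~2.
\item A layer that is still open on entering level $k\in[M]$ has $\mu_\gamma^l\le2\rho_{k-1}=4\rho_k$. In particular, $2^{k_*}\le\max_l\chi(\mu_\gamma^l)$.
\end{itemize}

\emph{Second moment.} Given the medians, the second moment of $\|\hat B\|$ is at most $2^{k_*}K^2$ outside $\mathcal E$. On $\mathcal E$ it is at most $2^{k_*}K^2(1+9N)$, because $\|B'+N(B_\gamma-B')\|\le3NK$. Since $2^{k_*}\le\sqrt N$,
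\[
\E\big[\|\hat B\|^2\mid\gamma\big]\le K^2\max_l\chi(\mu_\gamma^l)+10K^2\le11K^2\sum_l\chi(\mu_\gamma^l).
\]
Lemmas~\ref{lem:debias} and~\ref{lem:sample} bound the second moments of $\hat u$ and of each $\hat h^l$ by $K^2+\nu/2\le\nu$. Also $\|\Gamma_\gamma^l(v,h)\|\le\|v\|(K\|h\|+1)$. By independence, $\E[\|\hat g\|^2\mid\gamma]\le C\sum_l\chi(\mu_\gamma^l)$.

\emph{Charge.} Layer $l$ is tested at level $k$ with probability at most
\[
2^{-k}\big(\ind\{k=0\text{ or }\mu_\gamma^l\le4\rho_k\}+N^{-2}\big).
\]
This event is independent of the $R4^k$ samples that the test uses. Summing over $k$ and applying Lemma~\ref{lem:sample}, the tests of layer $l$ have expected charge at most $6R\lambda L\,\chi(\mu_\gamma^l)\Psi_{i_l}^l$.

The end of the loop is reached with probability at most $2^{-M}(\sum_l\ind\{\mu_\gamma^l\le4\rho_M\}+N^{-2})$. As $N=4^M$, its exact request contributes at most $\sum_l\chi(\mu_\gamma^l)+1$. The request in Step~2 contributes at most one. The call to \textsc{Debias} for layer $l$ in \eqref{eq:ghc} contributes at most $4\lambda^2L\Psi_{i_l}^l$, and forming the products along $\gamma$ contributes at most $C$.

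Averaging both bounds over $\gamma$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}: perturbed biases}

Given $w$ and $b^1,\dots,b^{l-1}$, the vector $z_i^l-b^l$ is fixed, and so are all margins in lower layers. A union bound over coordinates gives
\[
\Pr\big(\mu_i^l\le t\mid w,b^1,\dots,b^{l-1}\big)\le2dt/\sigma .
\]
Hence the conditional mean of $\chi(\mu_i^l)$ is at most $1+16dM\sqrt\nu/\sigma$.

For a fixed path,
\[
\lambda^{3\min(F_\gamma^l,m)}\le\prod_{l'<l}\big(1+\lambda^3\ind\{\mu_\gamma^{l'}\le2s\}\big).
\]
Each factor has conditional mean at most $1+4ds\lambda^3/\sigma\le1+1/L$. The law of $\gamma$ does not depend on $\theta$. Integrating out $b^l,b^{l-1},\dots,b^1$ in this order therefore gives
\[
\E\,\Phi(\theta)\le eL\big(1+16dM\sqrt\nu/\sigma\big).
\]
Now apply Lemma~\ref{lem:grad}, and note that $N\ge Q$ and $M=\mathcal O(\log(nL))$. \qed

\subsection{Margins at all parameters}

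From here through the proof of Theorem~\ref{thm:convergence}, the hypotheses of that theorem hold.

\begin{lemma}\label{lem:lip}
Every $z_i^l$ is $2LK^3$-Lipschitz on $\Theta$. In particular, the history in Algorithm~\ref{alg:ghc} is valid whenever it is used.
\end{lemma}
\begin{proof}
Where no margin vanishes, the derivative of $z_i^l$ is an average over walks of sums of $l$ terms. Each term is a gated product of norm at most $K$, applied to a derivative of $W_\gamma^{l'}h+b^{l'}$ with $h=h_\gamma^{l'-1}$ held fixed. That derivative has norm at most $K^2+1$. So the derivative of $z_i^l$ has norm at most $2LK^3$ almost everywhere in $\Theta$. Since $z_i^l$ is locally Lipschitz and $\Theta$ is a convex body, the claim follows.
\end{proof}

Let $\zeta=\min(s,2^{-M})/(2LK^3)$ and $\Lambda=p\ln(1+2K/\zeta)+\ln(L(M+2)/\alpha)$.

\begin{lemma}\label{lem:margin}
Suppose that $n_*\ge L\lambda^6N^2\Lambda$. With probability at least $1-\alpha$, for all $\theta\in\Theta$, $l\in[L]$ and $t\ge0$,
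\begin{equation}\label{eq:margin}
\sum_i\pi_i^l\Psi_i^l\le6,\qquad
\sum_i\pi_i^l\Psi_i^l\,\ind\{\mu_i^l\le t\}\le\frac{49d}{\sigma}\big(t+2^{-M}\big).
\end{equation}
On this event, $\sup_\Theta\Phi\le C$.
\end{lemma}
\begin{proof}
We use the following Chernoff bound. If $I_i$ are independent indicators with means at most $q$, and $0\le a_i\le a$, then
\begin{equation}\label{eq:chernoff}
\Pr\Big(\sum_ia_iI_i>2q\sum_ia_i+a\Lambda\Big)\le e^{-\Lambda}.
\end{equation}
It follows from Markov's inequality and $\E e^{a_iI_i/a}\le e^{2qa_i/a}$.

Choose a deterministic $\zeta$-net in $\Theta$ with at most $(1+2K/\zeta)^p$ points. Fix a net point, and define $\widetilde\Psi_i^l$ there as $\Psi_i^l$, with the threshold $3s$ in place of $2s$. Put $\psi_l=\sum_i\pi_i^l\widetilde\Psi_i^l$.

Condition on the offsets below layer $l$. The weights $\pi_i^l\widetilde\Psi_i^l$ are then fixed, and they are at most $\lambda^3N^{3/2}/n_*$. The events $\{\mu_i^l\le t\}$ are independent over $i$ and have probability at most $2dt/\sigma$. By \eqref{eq:chernoff}, except with probability $e^{-\Lambda}$,
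\begin{equation}\label{eq:net}
\sum_i\pi_i^l\widetilde\Psi_i^l\,\ind\{\mu_i^l\le t\}\le\frac{4dt}{\sigma}\psi_l+\frac{2^{-M}}{L\lambda^3}.
\end{equation}
By a union bound, with probability at least $1-\alpha$ this holds for all net points, all layers, and all $t\in\{3s\}\cup\{2^{-k}:0\le k\le M\}$. We work on this event.

The definition of $\widetilde\Psi$ gives
\[
\widetilde\Psi_i^{l+1}\le\sum_jP_{ij}\widetilde\Psi_j^l\big(1+\lambda^3\ind\{\mu_j^l\le3s\}\big).
\]
Since $\pi^l=\pi^{l+1}P$, Equation~\eqref{eq:net} with $t=3s$ yields $\psi_{l+1}\le(1+1/L)\psi_l+1/L$. As $\psi_1=1$, we obtain $\psi_l\le2e\le6$.

Now take any $\theta\in\Theta$. By Lemma~\ref{lem:lip}, its margins differ from those at the nearest net point by at most $\min(s,2^{-M})$. Thus $\Psi_i^l$ at $\theta$ is at most $\widetilde\Psi_i^l$ at the net point, which proves the first bound.

If $t+2^{-M}>1$, the second bound follows from the first. Otherwise, apply \eqref{eq:net} with a threshold $2^{-k}$ between $t+2^{-M}$ and $2(t+2^{-M})$. Finally, inserting \eqref{eq:margin} into the definition of $\Phi$ gives $\Phi\le L\big(6+49dM(8\sqrt\nu+1)/\sigma\big)$.
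\end{proof}

\begin{lemma}\label{lem:smooth}
Suppose that \eqref{eq:margin} holds. There is $\beta=\poly(L,d,K,1/\sigma)$, with $\beta\ge1$, such that for all $\theta,\theta'\in\Theta$ and $\delta=\|\theta'-\theta\|$,
\begin{align}
\|g(\theta')-g(\theta)\|&\le\beta(\delta+2^{-M}),\label{eq:near}\\
\loss(\theta')&\le\loss(\theta)+\langle g(\theta),\theta'-\theta\rangle+\beta\delta(\delta+2^{-M}).\label{eq:descent}
\end{align}
\end{lemma}
\begin{proof}
Consider a path whose margins at $\theta$ all exceed $2LK^3\delta$. By Lemma~\ref{lem:lip}, it has the same gates at $\theta$ and $\theta'$. Replace its weight matrices one at a time, in order. Each resulting difference is a gated product at $\theta'$, times a weight difference, times a gated product at $\theta$. Hence $B_\gamma^l$ changes by at most $LK^3\delta$. The vectors $u_\gamma$ and $h_\gamma^l$ change by at most $2LK^4\delta$. So $g_\gamma$ changes by at most $\poly(L,K)\,\delta$.

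By \eqref{eq:margin} and $\Psi_i^l\ge1$, the remaining paths have total probability at most $49dL(2LK^3\delta+2^{-M})/\sigma$. Every path satisfies $\|g_\gamma\|\le2LK^4$. Averaging over paths proves \eqref{eq:near}.

For $\delta>0$, consider $\loss(\cdot)-\langle g(\theta),\cdot\rangle$ on the intersection of $\Theta$ with the ball of radius $\delta$ around $\theta$. This function is locally Lipschitz. By \eqref{eq:near}, its gradient has norm at most $\beta(\delta+2^{-M})$ almost everywhere on this convex body. This proves \eqref{eq:descent}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convergence}: convergence guarantees}

Fix offsets for which \eqref{eq:margin} holds. By Lemmas~\ref{lem:grad}--\ref{lem:margin}, at every iterate $\hat g$ has expected charge and second moment at most $C$. It therefore makes an exact request with probability at most $C/N$. Theorem~\ref{thm:unbiased} and the Cauchy--Schwarz inequality give
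\[
\|\E\tilde g-g\|\le C/\sqrt N,\qquad \E\|\tilde g\|^2\le C,\qquad \E\operatorname{cost}(\tilde g)\le C .
\]
Thus $e_t=\|\tilde g^t-g(\theta^t)\|+\beta2^{-M}$ satisfies $\E e_t^2\le C(1/N+1/S)$.

Take $S=N$, and take the least $M$ for which this bound is at most $\varepsilon^2/32$. Since $C$ is polynomial in $M$, we have $M=\mathcal O(\log(LdK/(\sigma\varepsilon)))$ and $N\le C\varepsilon^{-2}$. The condition on $n_*$ in Lemma~\ref{lem:margin} then takes the form stated in the theorem.

The next step is the standard analysis of projected stochastic gradient descent \cite{glz}. Let $\eta=1/(2\beta)$ and $y^t=(\theta^t-\theta^{t+1})/\eta$. The projection inequality gives $\langle\tilde g^t,y^t\rangle\ge\|y^t\|^2$. By \eqref{eq:descent},
\[
\loss(\theta^{t+1})\le\loss(\theta^t)-\frac\eta2\|y^t\|^2+\eta e_t\|y^t\|
\le\loss(\theta^t)-\frac\eta4\|y^t\|^2+\eta e_t^2 .
\]
Since $\|g\|\le2LK^4$, the loss varies by at most $\Delta=4LK^5$ on $\Theta$. With $T=\lceil32\Delta/(\eta\varepsilon^2)\rceil$, summing over $t$ gives
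\[
\frac1T\sum_{t=1}^T\E\|y^t\|^2\le\frac{\varepsilon^2}4 .
\]
Projections are nonexpansive, so $\|g_\eta(\theta^t)\|\le\|y^t\|+e_t$. This proves the stationarity bound.

The expected length of the trajectory is
\[
\eta\sum_{t=1}^T\E\|y^t\|\le\eta T\varepsilon/2\le16\Delta/\varepsilon+1 .
\]
Between two refreshes, the trajectory travels at least $s/(2LK^3)$. So the expected number of full passes is at most $C/\varepsilon$. The sampling cost is at most $CST\le C\varepsilon^{-4}$.

Finally, a Clarke subgradient at an interior point is a convex combination of limits of nearby gradients, which may be taken outside any null set. By \eqref{eq:near}, it is within $\beta2^{-M}\le\varepsilon$ of $g(\theta)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}: lower bounds}

\emph{The graph and the features.} Choose a prime $q$ with $4L<q\le8L$. Take a complete tree of height $L-1$ in which the children of each internal node occupy the \emph{positions} $y\in\mathbb F_q^*$. Give the root position $1$. Each internal node averages over its children, and each leaf has a self-loop. One further node has the root as its only neighbor, and it is the only labeled node.

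The root receives a uniform symbol in $\mathbb F_q$. An internal node with symbol $a$ draws an independent uniform slope $c\in\mathbb F_q$. It gives the symbol $a+cy$ to its child in position $y$.

Index the coordinates by $(a,c,y)\in\mathbb F_q\times\mathbb F_q\times\mathbb F_q^*$, so that $d=q^2(q-1)$. A leaf with symbol $a$ and position $y$ has the basis vector $e_{(a,0,y)}$ as its feature. All other features are zero.

\emph{The network.} For $l<L$, let $W^l=W$, where
\[
W_{(a,c,y),(a',c',y')}=(1+1/L)\,\ind\{a'=a+cy'\},
\]
and let every coordinate of $b^l$ be $-1/L$. In these layers, the offset of a tree node is $0$ on the coordinates whose $y$ is its position, and $-2$ on the others. The last layer has $W^L=I$, zero bias and zero offset. The loss is the sum of the output coordinates. This defines $\theta_1$. To obtain $\theta_\tau$, multiply $W^1$ and all biases by $\tau$.

We claim that at $\theta_1$, a node of height $l\ge1$ with symbol $a$, slope $c$ and position $y$ has $h^l=e_{(a,c,y)}$. Suppose that its children have embeddings of this form, as the leaves do. The line $(a,c)$ agrees with all $q-1$ children, and any other line agrees with at most one. Hence the coordinate $(a,c,y)$ of $z^l$ equals $1$. The coordinates with the same line and another position equal $-1$. All others are at most
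\[
\frac{1+1/L}{q-1}-\frac1L\le-\frac1{2L}.
\]
This proves the claim by induction. The same argument shows that at $\theta_\tau$, for $\tau\in(0,1]$, the gates are unchanged and $h^l=\tau e_{(a,c,y)}$.

Now perturb the biases and offsets at $\theta_1$ by at most $\sigma=1/(20L^2)$ per coordinate. While the gates are unchanged, each child has one nonzero coordinate. So the largest change $\delta_l$ of a pre-activation coordinate satisfies $\delta_l\le(1+1/L)\delta_{l-1}+2\sigma$, with $\delta_0=0$. Thus $\delta_l\le6L\sigma<1/(2L)$, and by induction no gate changes.

In all these cases, each gate matrix along a path projects onto one coordinate, so $\|D_\gamma^lWD_\gamma^{l-1}\|\le1+1/L$. Since $\|W\|\le2d$, every product in \eqref{eq:regular} has norm at most $4ed^2$. Regularity and Assumption~\ref{assmp} follow with $K=\mathcal O(d^2)$.

The block of $g$ belonging to $b^{L-1}$ is $e_{(a,c,1)}$, where $a$ and $c$ are the symbol and slope of the root. Hence any vector within $1/2$ of $g$ determines the root symbol.

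\emph{Few leaves reveal nothing.} We show that in a tree of height $H$, the joint law of the symbols of any fixed set of fewer than $2^H$ leaves does not depend on the root symbol. For $H=0$ the set is empty.

For $H>0$, at most one child has $2^{H-1}$ or more of the chosen leaves below it. Given the symbols of the children, the subtrees are independent. By induction, the law of the chosen leaves depends only on the symbol of that one child. This symbol is $a+cy$ with $y\ne0$, which is uniform whatever $a$ is.

Fix the perturbation and the randomness of the algorithm. A transcript is then an assignment of symbols to a fixed set of fewer than $2^{L-1}$ leaves. Its probability does not depend on the root symbol. So the algorithm identifies that symbol with probability at most $1/q<1/(4L)$, which proves (a).

At $\theta_0$ we have $W^1=0$. All pre-activations, embeddings and auxiliary variables of layers $1,\dots,L$ are then independent of the features. Giving them to the algorithm changes nothing, which proves (b). \qed

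\subsection{Proof of Proposition \ref{prop:he}: regularity at initialization}

Condition on the layers below $l$. Let $a$ be the aggregated input of a node, and let $y$ be any vector determined by those layers. Put $D=\operatorname{diag}(\ind\{W^la+b^l>0\})$.

The coordinates of $DW^ly$ are independent. Each is bounded in absolute value by a Gaussian of variance $2\|y\|^2/d$. Negating a row of $W^l$ and its bias flips the gate almost surely, so each coordinate has second moment $\|y\|^2/d$. Likewise, each coordinate of $\relu(W^la+b^l)$ has second moment $(\|a\|^2+1/2)/d$. By Bernstein's inequality for subexponential variables, each of
\[
\|DW^ly\|^2\le(1+1/L)\|y\|^2,\qquad
\|\relu(W^la+b^l)\|^2\le(1+1/L)\big(\|a\|^2+1/2\big)
\]
fails with probability at most $2e^{-cd/L^2}$, for a universal $c>0$.

Apply the first inequality to the basis vectors and to the columns of all partial gated products along all walks. Apply the second to all nodes and layers. There are at most $2L^2dn^L$ such events. Also, $\|W^l\|\le4$ and $\|b^l\|\le2$ for all $l$, except with probability $4Le^{-cd}$. For large $c_0$, all these bounds hold with probability at least $0.99$.

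On this event, $\|h_i^l\|^2\le e(1+L/2)\le49d$. Every column of $D_\gamma^{l'-1}W^{l'-1}\cdots D_\gamma^lW^l$ has squared norm at most $e$. Hence each product in \eqref{eq:regular} has norm at most $4\sqrt{ed}\le7\sqrt d$. \qed

\end{document}
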